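# White Noise Equivalence for the Convolution Structure Density Model and Other Indirect Observations

Claude

*Autonomous unpublished manuscript*

**Abstract:** Lepski and Willer, and later Cao and Zeng, obtain convergence rates in the convolution structure density model under a lower bound on its Fourier symbol. We describe the whole statistical experiment, with no condition on the symbol. Let the target density be bounded away from zero on a cube of $\mathbb R^d$ and range over a ball of $B^s_{r,q}$ with $s>d/r$. If $s>d/2$, the model is asymptotically equivalent, in Le Cam's sense, to a Gaussian white noise model, for every contamination probability and every known noise law. The condition $s>d/2$ is necessary whenever the contamination probability is below one. The equivalence follows from a criterion on general sample spaces: it holds for every family of densities, with respect to a probability measure, that is bounded away from zero and lies in an ellipsoid of sup-norm entropy $O(\delta^{-p})$ with $p<2$. This criterion is preserved by all Markov kernels, so Nussbaum's theorem extends to every known mechanism of indirect observation. An entropy bound on the family alone does not suffice, even a logarithmic one.

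**Keywords:** generalized deconvolution; asymptotic equivalence; Le Cam distance; martingale embedding; Besov space

## 1. Introduction

A basic theorem of Nussbaum [1] states that $n$ independent and identically distributed (i.i.d.) observations from a density $h$ on $[0,1]$ are asymptotically equivalent to the white noise observation

$$d\xi(x)=2\sqrt{h(x)}\,dx+n^{-1/2}dW(x), \tag{1}$$

provided that $h$ is bounded away from zero and belongs to a Hölder ball of index greater than $1/2$. Brown and Zhang [2] showed that the index $1/2$ is not enough. Explicit randomizations were given by Brown et al. [3], while Ray and Schmidt-Hieber [4,5] determined the size of the distance and the role of small densities. These proofs partition the interval and use the smoothness of the observed density. On general sample spaces, Le Cam [6] obtained Gaussian approximations under a bound on the metric dimension, which excludes Besov balls.

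In many applications the variable of interest is observed only indirectly. In the convolution structure density model, $Z_1,\dots,Z_n$ are i.i.d. copies of

$$Z=X+\varepsilon Y. \tag{2}$$

Here $X,Y\in\mathbb R^d$ and $\varepsilon\in\{0,1\}$ are independent, and $X$ has an unknown density $f$. The probability $\alpha=P\{\varepsilon=1\}$ and the law $P_Y$ are known. Thus $Z$ has density

$$h=f*\mu,\qquad \mu=(1-\alpha)\delta_0+\alpha P_Y .$$

The model goes back to Hesse [7]. Lepski and Willer [8,9] studied its $L^p$ risk over Nikol'skii classes, and Cao and Zeng [10] did so with wavelets over Besov balls. Their upper bounds require a lower bound on the modulus of the Fourier transform $\mu^{ft}$. Belomestny and Goldenshluger [11] treat certain transforms with zeros.

Cao and Zeng ask whether their estimator is optimal for $0<\alpha<1$. Behind this lies a broader question: how much information does (2) contain, for all decision problems at once? The results above do not answer it. Even for smooth $f$, the density $h$ may have unbounded support, tend to zero, or jump on a dense set. We show that (1) is nevertheless the correct description.

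The Le Cam distance $\Delta$ between two experiments with the same parameter set is the infimum of the numbers $\eta$ such that each can be transformed into the other by a Markov kernel, with total variation error at most $\eta$ for every parameter. Total variation is normalized to be at most one. Two sequences of experiments are *asymptotically equivalent* if their distance tends to zero. We write $a\lesssim b$ if $a\le Cb$ for a constant $C$, and $a\sim b$ if also $b\lesssim a$.

Let $Q=[-M,M]^d$ and $0<\kappa<(2M)^{-d}$. We use two classes of densities:

$$\mathcal F_1=\{f \text{ a density on } Q:\ \|f\|_{B^s_{r,q}(Q)}\le L,\ f\ge\kappa\text{ on }Q\},$$

$$\mathcal F_2=\{f \text{ a density on } \mathbb R^d:\ \|f\|_{B^s_{r,q}(\mathbb R^d)}\le L,\ \operatorname{supp}f\subseteq Q\}.$$

For $d=1$, $\mathcal F_2$ is the Besov ball of [10]. Each class is assumed to contain a density of norm strictly less than $L$. Let $\Delta_n(\mathcal F,\mu)$ be the Le Cam distance between model (2) and model (1) on $\mathbb R^d$, with $h=f*\mu$ and $f\in\mathcal F$.

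**Theorem 1.** *Let $r,q\in[1,\infty]$ and $s>d/r$.*

*(i) If $s>d/2$, then $\Delta_n(\mathcal F_1,\mu)\to0$ for every $\alpha\in[0,1]$ and every law $P_Y$. For each $\alpha_0<1$, the convergence is uniform over $\alpha\le\alpha_0$ and all laws $P_Y$.*

*(ii) If $s>d/2$, $\alpha>0$, and $Y$ has a density $g$ with $g(x+y)\lesssim g(x)$ for $x\in\mathbb R^d$ and $|y|\le1$, then $\Delta_n(\mathcal F_2,\mu)\to0$.*

*(iii) If $s\le d/2$ and $\alpha<1$, then $\liminf_n\Delta_n(\mathcal F_i,\mu)>0$ for $i=1,2$ and every law $P_Y$.*

**Remark 1.** In part (i) the noise may be supersmooth, discrete, singular or heavy-tailed, and $\mu^{ft}$ may vanish on open sets. For any loss with values in $[0,1]$, possibly depending on $n$, the minimax risks of the two models differ by at most $\Delta_n$. Thus, for bounded losses, lower bounds and asymptotic constants transfer in both directions.

**Remark 2.** Part (ii) covers Laplace, logistic and Student noise, and imposes no lower bound on $f$. Without contamination, equivalence is known to fail when densities may be too small [5]. So any fixed positive amount of such contamination restores it.

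Parts (i) and (ii) come from a criterion that uses no geometry of the sample space. Let $\nu$ be a probability measure on a standard Borel space $\mathcal Z$, and let $\mathcal H$ be a family of $\nu$-densities. We write $\|\cdot\|_a$ for the norm of $L^a(\nu)$. Denote by $\mathcal P_n$ the experiment of $n$ i.i.d. observations from $h\in\mathcal H$, and by $\mathcal G_n$ that of observing

$$\xi(\psi)=2\int\psi\sqrt h\,d\nu+n^{-1/2}W(\psi),\qquad\psi\in L^2(\nu),$$

where $W$ is the isonormal Gaussian process. Up to equivalence, $\mathcal G_n$ does not depend on the dominating measure, and it consists of $n$ independent copies of $\mathcal G_1$.

An *ellipsoid* is the image of the closed unit ball of a Hilbert space under a bounded linear map into $L^\infty(\nu)$. Let $N(\mathcal E,\delta)$ be the least number of $L^\infty(\nu)$-balls of radius $\delta$ that cover $\mathcal E$. Our condition is that, for some ellipsoid $\mathcal E$ and some $A\ge1$,

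$$\mathcal H\subseteq\mathcal E,\qquad h\ge A^{-1}\ \ (h\in\mathcal H),\qquad \ln N(\mathcal E,\delta)\le A\delta^{-p}\ \ (\delta>0). \tag{3}$$

Put

$$\omega_n=\sup\{\|h-h'\|_\infty:\ h,h'\in\mathcal H,\ \|h-h'\|_2\le n^{-1/4}\}.$$

The following is our main result.

**Theorem 2.** *Assume (3) with $0<p<2$. There are $\theta=\theta(p)>0$ and $C=C(A,p)$ such that, for all $n$,*

$$\Delta(\mathcal P_n,\mathcal G_n)\le C\,(\omega_n+n^{-1})^{\theta}. \tag{4}$$

*If $\nu$ and $\mathcal H$ do not depend on $n$, then $\Delta(\mathcal P_n,\mathcal G_n)\to0$.*

**Corollary 1.** *Let the density of $X$ range over a fixed family satisfying (3) with $p<2$. Let $Z$ be generated from $X$ by any fixed known Markov kernel into a standard Borel space. Then $n$ i.i.d. copies of $Z$ are asymptotically equivalent to the white noise model with noise level $n^{-1/2}$ whose drift is twice the square root of the density of $Z$.*

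**Remark 3.** Corollary 1 applies to $\mathcal F_1$ when $s>\max\{d/r,d/2\}$. It covers mixture models, as well as censored, tomographic and privatized observations with a known mechanism. The kernel need not be smoothing, and the density of $X$ need not be identifiable.

The last theorem shows that both the exponent and the ellipsoid in (3) are needed.

**Theorem 3.** *(i) The bound (4) fails for $p=2$. Along a sequence of sample sizes, there are families satisfying (3) with $p=2$ and a common $A$ such that $\omega_n\to0$ and $\liminf\Delta(\mathcal P_n,\mathcal G_n)>0$.*

*(ii) The family $\mathcal H=\{1+\frac12k^{-1/4}\cos(2\pi kx):k\ge1\}$ on $[0,1]$ satisfies $N(\mathcal H,\delta)\lesssim\delta^{-4}$ for $\delta\le1$, but $\Delta(\mathcal P_n,\mathcal G_n)\to1$.*

**Remark 4.** The proof of Theorem 2 uses several existing ideas.

- Eldan, Mikulincer and Zhai [12] proved central limit theorems by embedding each summand in a martingale driven by projections, and comparing square roots of the random and expected covariance rates. Our martingale is a continuous version of the walk of Lovett and Meka [13].
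- Reiß [14] used isometries between empirical and population geometries in random design regression.
- Converting one half of the sample at a time is due to [1]. The decision problem for Theorem 1(iii) is modeled on [2], and the determinant argument in Lemma 1 is familiar from [15].

The new difficulty is that one coupling must work under all parameters, whose laws are far from contiguous, and with no loss depending on the dimension. Lemmas 2–4 address it.

## 2. Preliminaries

We shall use three classical results.

**Randomization criterion** ([16]). *For dominated experiments on standard Borel spaces, $\Delta$ is the supremum of the absolute difference of the Bayes risks, over all finitely supported priors, finite decision spaces and losses with values in $[0,1]$.*

**Entropy of Sobolev balls** ([17]). *If $s'>d/2$, the logarithm of the $\delta$-covering number of a ball of $B^{s'}_{2,2}(Q)$ in the sup-norm is $O(\delta^{-d/s'})$.*

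**Dual Sudakov inequality** ([18]). *Let $T$ be a linear map from $\mathbb R^k$ into a normed space, $B$ the Euclidean unit ball, and $G$ a standard Gaussian vector. Then $\ln N(TB,\delta)\le C\delta^{-2}(E\|TG\|)^2$ with an absolute constant $C$.*

In Lemmas 1–3 we assume (3) with $p<2$ and work in the *finite setting*: $\mathcal Z$ and $\mathcal H$ are finite, $\nu$ charges every point, and $\mathcal E$ is the unit ball of a Euclidean norm $\|\cdot\|_{\mathcal E}$ on $\mathbb R^{\mathcal Z}$. All constants depend only on $A$ and $p$.

Taking $\delta$ large in (3) gives $N(\mathcal E,\delta)=1$. Hence $\|v\|_\infty\lesssim\|v\|_{\mathcal E}$, and $h\sim1$ on $\mathcal H$. Set

$$\beta=\frac{2-p}4,\qquad \tau=\beta^2,\qquad p_1=\frac p{1-\beta},\qquad a=1-\frac{p_1}2,\qquad p_2=4-a .$$

Then $p<p_1<2$, $0<a<1$ and $2+p_1<p_2<4$.

**Lemma 1.** *There is a Euclidean norm $|\cdot|$ on $\mathbb R^{\mathcal Z}$ with the following properties.*

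*(i) $A\|v\|_\infty\le|v|$, and $\ln N(\{|v|\le1\},\delta)\lesssim\delta^{-p_1}$.*

*(ii) $|v|\lesssim\|v\|_\infty^\tau$ for $v\in2\mathcal E$.*

*(iii) For every $k\ge1$, some subspace of dimension at most $k$ is within $|\cdot|$-distance $Ck^{-\tau/2}$ of every point of $2\mathcal E$.*

**Proof.** Let $\lambda$ be any probability measure on $\mathcal Z$, and let $s_1\ge s_2\ge\cdots$ be the semi-axes of $\mathcal E$ in $L^2(\lambda)$. Covering a $j$-dimensional ball of radius $s_j>0$ requires at least $2^j$ balls of radius $s_j/2$. Therefore (3) gives

$$s_j\lesssim j^{-1/p}. \tag{5}$$

Let $k_z$ represent evaluation at $z$ in the inner product of $\mathcal E$. Starting from $G_0=I$, let $z_{j+1}$ maximize $\langle k_z,G_j^{-1}k_z\rangle_{\mathcal E}$. Call the maximum $d_j$, and put $G_{j+1}=G_j+k_{z_{j+1}}\otimes k_{z_{j+1}}$. The sequence $d_j$ is nonincreasing, $d_0\lesssim1$, and $\det G_{j+1}=(1+d_j)\det G_j$. Applying (5) to the empirical measure of $z_1,\dots,z_k$ yields

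$$k\ln(1+d_k)\le\ln\det G_k\le\sum_{j\ge1}\ln(1+Ckj^{-2/p})\lesssim k^{p/2}.$$

Thus $d_k\lesssim k^{-2\beta}$. Now let $\lambda=\sum_{j\ge1}\delta_{z_j}/(j(j+1))$. By the Cauchy–Schwarz inequality,

$$\|v\|_\infty^2\le d_k\langle v,G_kv\rangle_{\mathcal E}\lesssim k^{-2\beta}\big(\|v\|_{\mathcal E}^2+k^2\|v\|_{L^2(\lambda)}^2\big).$$

Optimizing over $k$ gives

$$\|v\|_\infty\lesssim\|v\|_{\mathcal E}^{1-\beta}\|v\|_{L^2(\lambda)}^{\beta}. \tag{6}$$

Let $R$ be the positive operator with $\|Rv\|_{\mathcal E}=\|v\|_{L^2(\lambda)}$. It is invertible by (6), and its eigenvalues satisfy (5). Define $|v|=C_1\|R^\tau v\|_{\mathcal E}$ with a large constant $C_1$.

Apply (6) to the dyadic spectral components of $v$ and sum. The component on eigenvalues at most $\eta$ then has sup-norm $\lesssim\eta^{\beta-\tau}\|R^\tau v\|_{\mathcal E}$. The remaining component has $\mathcal E$-norm at most $\eta^{-\tau}\|R^\tau v\|_{\mathcal E}$. Taking $\eta=\|R\|$ proves the first part of (i). Taking $\eta^{\beta-\tau}=c\delta$ bounds the entropy by $C(\delta\eta^\tau)^{-p}\lesssim\delta^{-p_1}$.

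Hölder's inequality gives $\|R^\tau v\|_{\mathcal E}\le\|v\|_{\mathcal E}^{1-\tau}\|Rv\|_{\mathcal E}^\tau$, which proves (ii). For (iii), take the first $k$ eigenvectors of $R$ and use (5). □

From now on, $V=\{v\in\mathbb R^{\mathcal Z}:\int v\,d\nu=0\}$ carries the norm $|\cdot|$ and its inner product $\langle\cdot,\cdot\rangle$. The next lemma shows that a single estimator, the posterior mean, has all the accuracy we need.

**Lemma 2.** *Let $h$ have any prior on $\mathcal H$. Let $D$ be an observation from $\mathcal P_m$ or $\mathcal G_m$ with $m\sim n$, and put $\hat h=E[h\mid D]$. Then:*

*(i) $E\big(\int\psi(h-\hat h)\,d\nu\big)^2\lesssim n^{-1}\|\psi\|_2^2$ for every $\psi$;*

*(ii) $nE\|T(h-\hat h)\|_{p_2}^{p_2}\lesssim1$ for every linear $T:V\to V$ with $|Tv|\le|v|$ and $\|Tv\|_2\lesssim\|v\|_2$;*

*(iii) $E\|h-\hat h\|_\infty\lesssim\epsilon_n:=\omega_n+n^{-a/4}$.*

**Proof.** Regard $D$ as $m$ independent units. Draw $h'$ from the posterior, conditionally independently of $h$. Then $(h,D)$ and $(h',D)$ have the same law.

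Consider a uniformly bounded family $(u_h)_{h\in\mathcal H}$ with sup-norm entropy $\lesssim\delta^{-p_1}$. Call it *estimable* if, for all $l\ge1$ and $\psi$, the integral $\int\psi u_h\,d\nu$ can be estimated from $l$ units with maximal mean squared error $\lesssim\|\psi\|_2^2/l$. We claim that an estimable family satisfies

$$mE\|u_h-u_{h'}\|_{p_2}^{p_2}\lesssim1\qquad\text{for every }m\ge1. \tag{7}$$

Fix $0<t\lesssim1$. Partition $\mathcal H$ into $N_t$ cells on which $u_h$ has diameter at most $t/8$, with $\ln N_t\lesssim t^{-p_1}$. For two cells with representatives $u,u'$, put

$$F=\{z:|u(z)-u'(z)|>t/2\},\qquad\psi=1_F\operatorname{sign}(u-u').$$

The values of $\int\psi u_h\,d\nu$ on the two cells are separated by at least $t\nu(F)/4$, and $\|\psi\|_2^2=\nu(F)$. By Chebyshev's inequality, $\lceil C/(t^2\nu(F))\rceil$ units give a test between the cells with errors at most $1/4$. A majority vote over disjoint blocks reduces the errors to $2\exp(-cmt^2\nu(F))$.

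Suppose that $h$ lies in the first cell and $h'$ in the second. Then the test errs for $(h,D)$ or for $(h',D)$. Moreover, the set $F_t=\{z:|u_h(z)-u_{h'}(z)|>t\}$ is contained in $F$. A union bound gives

$$P\{m\nu(F_t)>y\}\le4N_t^2e^{-ct^2y}.$$

Hence $mE\nu(F_t)\lesssim t^{-2-p_1}$. Integrating against $t^{p_2-1}dt$ over a bounded interval proves (7), because $p_2>2+p_1$.

We next show that $u_h=h$ is estimable. In $\mathcal P$ the empirical mean suffices.

In $\mathcal G$ the family $\sqrt h$ is clearly estimable. By (7) and Jensen's inequality, its Bayes risk from $l$ units under the loss $\|\cdot\|_4^4$ is $\lesssim1/l$ for every prior. The minimax theorem for the finite set $\mathcal H$ then gives a bounded estimator $\tilde u$ with $\max_hE_h\|\tilde u-\sqrt h\|_4^4\lesssim1/l$. With an independent observation $\xi$ from $\mathcal G_l$, use

$$\xi(\psi\tilde u)-\int\psi\tilde u^2d\nu .$$

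Its conditional bias is $-\int\psi(\tilde u-\sqrt h)^2d\nu$, so its mean squared error is $\lesssim\|\psi\|_2^2/l$. For a single unit the estimator zero suffices. Thus $h$ is estimable in both models, and (i) follows from the optimality of the posterior mean.

For (ii), fix $h_*\in\mathcal H$ and take $u_h=T(h-h_*)$. Lemma 1 gives the boundedness and entropy conditions. The family is estimable because, for $v\in V$, we have $\int\psi Tv\,d\nu=\int\psi'v\,d\nu$ with $\|\psi'\|_2\lesssim\|\psi\|_2$. Now apply (7) and the identity $h-\hat h=E[h-h'\mid h,D]$.

Finally, (7) with $u_h=h$ gives $P\{\|h-h'\|_2>n^{-1/4}\}\lesssim n^{p_2/4-1}=n^{-a/4}$. Together with the same identity, this proves (iii). □

We now embed one observation in a continuous martingale. Fix $h_0$ in the convex hull of $\math H$, and define $e_z\in V$ by

$$\langle v,e_z\rangle=v(z)/h_0(z),\qquad v\in V.$$

Lemma 1(i) gives $|e_z|\le1$. Every function on $\mathcal Z$ is a constant plus $v/h_0$ for some $v\in V$. Therefore the $e_z$ are the vertices of a simplex in $V$. The origin has barycentric coordinates $h_0(z)\nu\{z\}$.

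Run a standard Brownian motion $B$ in $V$ from the origin until it hits a face of the simplex. Then continue within that face, and so on, until a vertex is reached. This defines a bounded martingale

$$d\zeta_s=\Pi_s\,dB_s,\qquad\zeta_0=0,$$

where $\Pi_s$ is the orthogonal projection onto the direction space of the current face. The barycentric coordinates are martingales, so $P\{\zeta_\infty=e_z\}=h_0(z)\nu\{z\}$. By Itô's isometry,

$$E\int_0^\infty|\Pi_sv|^2ds=\int\frac{v^2}{h_0}\,d\nu. \tag{8}$$

**Lemma 3.** *Let $\rho(t)=\frac18e^{-|t|/4}$. For $t\in\mathbb R$ and $u,v\in V$,*

$$E\int_0^\infty\rho(t-s)|\Pi_sv|^2ds\sim\rho(t)\|v\|_2^2, \tag{9}$$

$$E\int_0^\infty\rho(t-s)\langle u,\zeta_s\rangle^2|\Pi_sv|^2ds\lesssim\rho(t)\|u\|_4^2\|v\|_4^2. \tag{10}$$

**Proof.** Let $F(s)=E\langle v,\zeta_\infty-\zeta_s\rangle^2=E\int_s^\infty|\Pi_yv|^2dy$. The vector $\zeta_\infty-\zeta_s$ lies in the range of $\Pi_s$, and $|\zeta_\infty|\le1$. Hence the conditional variance of $\langle v,\zeta_\infty\rangle$ at time $s$ is at most $|\Pi_sv|^2$. Consequently $F\le-F'$ almost everywhere, and

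$$F(s)\le e^{-s}F(0).$$

Also $e^{-s/4}\le\rho(t-s)/\rho(t)\le e^{s/4}$. Summation over the intervals $[j,j+1]$ proves the upper bound in (9). The interval $[0,1]$ alone gives the lower bound.

Consider the map that sends a function of $\zeta_\infty$ to its difference from its conditional expectation at time $s$. Every such function is affine, so we have just shown that this map has $L^2$ norm at most $e^{-s/2}$. Its $L^\infty$ norm is at most $2$. By the Riesz–Thorin theorem,

$$\big(E\langle v,\zeta_\infty-\zeta_s\rangle^4\big)^{1/4}\lesssim e^{-s/4}\|v\|_4 .$$

The Cauchy–Schwarz, Doob and Burkholder–Davis–Gundy inequalities now yield

$$E\Big[\sup_s\langle u,\zeta_s\rangle^2\int_j^\infty|\Pi_yv|^2dy\Big]\lesssim e^{-j/2}\|u\|_4^2\|v\|_4^2 .$$

Multiplying by $\rho(t)e^{(j+1)/4}$ and summing over $j\ge0$ proves (10). □

The last lemma compares operator square roots, with constants free of the dimension. For a positive semidefinite operator $K$ on a Euclidean space, put

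$$J(K,w)^2=\langle w,K(I+K)^{-1}w\rangle=\min_v\big\{|w-v|^2+\langle v,Kv\rangle\big\}. \tag{11}$$

The second expression shows that $J^2$ is increasing and concave in $K$, and that $J(CK,w)^2\le CJ(K,w)^2$ for $C\ge1$. The first gives $|K(I+K)^{-1}w|\le J(K,w)\le|w|$.

**Lemma 4.** *(i) Let $S$ be a sum of independent random orthogonal projections, and let $K=ES$. Then*

$$\big(E|(S^{1/2}-K^{1/2})w|^2\big)^{1/2}\le\int_0^\infty\min\{x^{-1/2},x^{-1}\}\,J(K/x,w)\,dx .$$

*(ii) Let $K,K'$ be positive definite, and put $\Lambda(v)=|K'^{-1/2}(K'-K)v|$. Define*

$$w_x=x(K+x)^{-1}w\quad(x\le1),\qquad w_x=-K(K+x)^{-1}w\quad(x>1).$$

*Then*

$$|(K'^{1/2}-K^{1/2})w|\le\Lambda(w)+\int_0^\infty\Lambda(w_x)\frac{dx}x .$$

**Proof.** The spectral theorem gives $S^{1/2}-K^{1/2}=\pi^{-1}\int_0^\infty D_x\,x^{-1/2}dx$, where

$$D_x=S(S+x)^{-1}-K(K+x)^{-1}=x(S+x)^{-1}(S-K)(K+x)^{-1}. \tag{12}$$

The first expression and the concavity of $J^2$ imply $(E|D_xw|^2)^{1/2}\le2J(K/x,w)$.

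Since the summands of $S$ are independent projections, $E|(S-K)v|^2\le\langle v,Kv\rangle$. The second expression in (12) therefore gives

$$E|D_xw|^2\le\langle w,K(K+x)^{-2}w\rangle\le x^{-1}J(K/x,w)^2 .$$

Minkowski's inequality proves (i).

For (ii), use (12) with $K'$ in place of $S$, and write $x(K+x)^{-1}w=w_x+w1_{\{x>1\}}$. The operator $\pi^{-1}x^{-1/2}(K'+x)^{-1}K'^{1/2}$ has norm at most $1/x$. Its integral over $(1,\infty)$ has norm at most one. These two facts bound the contributions of $w_x$ and $w$, respectively. □

## 3. Proofs of Main Results

We first deduce Corollary 1 and Theorem 1, taking Theorem 2 for granted. We then prove Theorems 2 and 3.

**Proof of Corollary 1.** Let $\nu'$ be the law of $Z$ when $X$ has law $\nu$. If $X$ has $\nu$-density $h$, then $Z$ has $\nu'$-density $Th=E_\nu[h(X)\mid Z]$. The map $T$ is linear, positive, preserves constants, and contracts sup-norms. Hence $T\mathcal H$ and $T\mathcal E$ satisfy (3), and Theorem 2 applies. □

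**Proof of Theorem 1.** For (i) and (ii), choose $s'$ with

$$d/2<s'<s-d(1/r-1/2)_+ .$$

By the Besov embedding theorem, both classes, restricted to $Q$, lie in a ball of the Hilbert space $B^{s'}_{2,2}(Q)$. This ball has entropy exponent $p=d/s'<2$. Functions on $Q$ are extended by zero below.

(i) Let $f_0$ be the uniform density on $Q$. Put $d\nu=(f_0*\mu)dx$ and $Tv=(v*\mu)/(f_0*\mu)$. Then $\|Tv\|_\infty\le(2M)^d\sup|v|$ and $Tf\ge\kappa(2M)^d$. So (3) holds with constants independent of $\mu$, and Theorem 2 gives the first assertion.

For the uniform assertion, note that $\int|v*\mu|\,dx\le\|Tv\|_2$. Suppose that $\omega_n$ does not tend to zero uniformly. Then there are $v_j\in\mathcal F_1-\mathcal F_1$ and probability measures $\mu_j$ with

$$\mu_j\{0\}\ge1-\alpha_0,\qquad\sup|v_j|\ge c>0,\qquad\int|v_j*\mu_j|\,dx\to0.$$

Along a subsequence, $v_j\to v\ne0$ uniformly and $\mu_j\to\mu_\infty$ vaguely, with $\mu_\infty\{0\}\ge1-\alpha_0$. Testing against compactly supported continuous functions gives $v*\mu_\infty=0$. But $\mu_\infty^{ft}$ is nonzero near the origin and $v^{ft}$ is entire. Thus $v=0$, a contradiction. The assertion now follows from (4).

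(ii) The assumption implies that $g$ is bounded below on $Q$, and that $g(x-y)\sim g(x)$ for $y\in Q$. Take $d\nu=g\,dx$ and $Tv=(v*\mu)/g$. Then $\|Tv\|_\infty\lesssim\sup|v|$ and $Tf\ge\alpha(f*g)/g\gtrsim1$. Theorem 2 applies again.

(iii) Choose $f_0$ in the class with norm less than $L$. It is bounded and continuous on $Q$, and $f_0\ge\kappa+c$ on some interior cube $Q_0$, for some $c>0$.

Fix a large number $b$. The constants below do not depend on $b$. Choose a level $j$ and an odd integer $m$ with $m\sim2^{jd}\sim bn$. Take $m$ translates $\psi_1,\dots,\psi_m$ of a sufficiently regular, $L^2$-normalized wavelet of level $j$, with disjoint supports in $Q_0$. Put

$$\phi_k=c_0m^{-1}\psi_k,\qquad f_\sigma=f_0+\sum_k\sigma_k\phi_k,\qquad\sigma\in\{-1,1\}^m .$$

The perturbation has integral zero, sup-norm $\lesssim m^{-1/2}$, and Besov norm $\lesssim c_02^{j(s-d/2)}$. Hence $f_\sigma$ belongs to the class if $c_0$ is small.

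Let $d\nu=(f_0*\mu)dx$, $u_k=(\phi_k*\mu)/(f_0*\mu)$ and $u_\sigma=\sum_k\sigma_ku_k$. Then $\|u_\sigma\|_\infty\lesssim m^{-1/2}$. Replacing the Gaussian drift $2\sqrt{1+u_\sigma}$ by $2+u_\sigma$ therefore costs $O(\sqrt n/m)=o(1)$ in total variation.

In both experiments, the likelihood ratio with respect to $f_0$ now has the form

$$1+\sum_k\sigma_kS_k+R_\sigma .$$

Here $S_k=\sum_iu_k(Z_i)$ in the sample model and $S_k=\sqrt nW(u_k)$ in the Gaussian model. With $x=n\|u_\sigma\|_2^2\lesssim1/b$, orthogonality gives $E_0R_\sigma^2\le e^x-1-x\lesssim b^{-2}$.

Give $\sigma$ the uniform prior, and call a decision $\hat\sigma\in\{-1,1\}^m$ successful if $\sum_k\hat\sigma_k\sigma_k>0$. The linear term is maximized by $\hat\sigma_k=\operatorname{sign}S_k$. So the best success probability is

$$\frac12+\gamma_m\sum_kE_0|S_k|+O(b^{-1}),\qquad\gamma_m=\frac{E|\sigma_1+\dots+\sigma_m|}{2m}\sim m^{-1/2}. \tag{13}$$

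In the sample model, $E_0|S_k|\le n\int|\phi_k|dx\lesssim nm^{-3/2}$. Thus (13) equals $\frac12+O(b^{-1})$.

For the Gaussian model, let $\Psi$ be the autocorrelation of the mother wavelet. By dominated convergence,

$$\int(\psi_k*\mu)^2dx=\iint\Psi(2^j(y-y'))\,d\mu(y)d\mu(y')\longrightarrow\sum_y\mu\{y\}^2\ge(1-\alpha)^2 .$$

Since $f_0*\mu$ is bounded, $E_0|S_k|\sim\sqrt n\|u_k\|_2\gtrsim\sqrt n/m$ for large $n$. Hence (13) is at least $\frac12+cb^{-1/2}-O(b^{-1})$. For a sufficiently large fixed $b$, the two Bayes risks stay apart. □

**Proof of Theorem 2.** The closure of $\mathcal H-\mathcal H$ is compact in $L^\infty(\nu)$. On this set $\|\cdot\|_2$ is continuous and vanishes only at zero. So $\omega_n\to0$ for a fixed family, and it remains to prove (4). We may assume $n\ge8$.

*Step 1. Reduction to the finite setting.* By the randomization criterion, we may take $\mathcal H$ finite. Choose a finite partition on whose cells every $h\in\mathcal H$ oscillates by at most $\eta$, and discard the null cells. Apply the corresponding conditional expectation to $\mathcal H$ and $\mathcal E$.

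This preserves (3). For small $\eta$ it does not increase $\omega_n$, because the finitely many strict inequalities $\|h-h'\|_2>n^{-1/4}$ persist. For fixed $n$, both experiments change by a distance that tends to zero with $\eta$. By sufficiency, we may therefore take $\mathcal Z$ finite.

If $\mathcal E$ is the image of a Hilbert unit ball under $T$, enlarge it to

$$\{Tx+\eta y:\ y\in\mathbb R^{\mathcal Z},\ \|x\|^2+\|y\|_{\ell^2}^2\le1\}.$$

This is the unit ball of a Euclidean norm. Its entropy at radius $2\delta$ is at most $A\delta^{-p}+\operatorname{card}(\mathcal Z)\ln\lceil\eta/\delta\rceil$. For small $\eta$, this is at most $(A+1)\delta^{-p}$ for all $\delta$. Thus Lemmas 1–3 apply.

*Step 2. Localization.* Split $n=l+m$ with $|l-m|\le1$. It suffices to prove that, for some $c=c(p)>0$,

$$\Delta(\mathcal A\otimes\mathcal P_m,\ \mathcal A\otimes\mathcal G_m)\lesssim\epsilon_n^{c},\qquad\mathcal A\in\{\mathcal P_l,\mathcal G_l\}. \tag{14}$$

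Indeed, two applications of (14) convert the two halves of $\mathcal P_n$ in turn, and $\epsilon_n\lesssim(\omega_n+n^{-1})^{a/4}$.

Fix a prior on $\mathcal H$. Split the observation from $\mathcal A$ into two nearly equal parts $D_1,D_2$, and put

$$h_0=E[h\mid D_1],\qquad h_1=E[h\mid D_1,D_2],\qquad u=h-h_0,\qquad w=h-h_1 .$$

Then $u,w\in V\cap2\mathcal E$. In the rest of this proof, $E$ denotes expectation over $(h,D_1,D_2)$. We use two stages so that Lemma 2 can be applied to $w$ conditionally on $D_1$, with operators that depend on $h_0$.

We have $n\|v\|_4^4\le\|v\|_\infty^a\,n\|v\|_{p_2}^{p_2}$. The Cauchy–Schwarz and Jensen inequalities, together with Lemma 1(ii) and Lemma 2, therefore give

$$\sqrt n\,E\|u\|_4^2+\sqrt n\,E\|w\|_4^2\lesssim\epsilon_n^{a/2},\qquad E|w|^2\lesssim\epsilon_n^{2\tau}. \tag{15}$$

For each value of $(D_1,D_2)$, we shall construct two families $(\mathbb P_h)$ and $(\mathbb Q_h)$ on a common space. The first is equivalent to $\mathcal P_m$. The second is equivalent to a Gaussian model whose law at $h$ is within $C\sqrt n\|u\|_4^2$ of that of $\mathcal G_m$.

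Compare the Bayes risks under the posterior given $(D_1,D_2)$, and then average. The Bayes risks of the two experiments in (14) then differ by at most

$$E\|\mathbb P_h-\mathbb Q_h\|_{TV}+C\sqrt n\,E\|u\|_4^2. \tag{16}$$

*Step 3. Construction of the two families.* Under a reference law $\mathbb P_0$, take $m$ independent standard Brownian motions $B^i$ in $V$, indexed by $\mathbb R$. Independently, take i.i.d. starting times $T_i$ with density $\rho$. The filtration at time $t$ is generated by all the $T_i$ and by the Brownian increments before $t$. A deterministic time change reduces stochastic calculus on $\mathbb R$ to the usual one.

At time $T_i$, start the martingale of Lemma 3, built from $h_0$ and driven by $B^i$. Denote it by $\zeta^i_t$ and its projection by $\Pi^i_t$, both zero for $t<T_i$. Define

$$\Gamma_tv=(\Pi^1_tv,\dots,\Pi^m_tv)\in V^m,\qquad S_t=\Gamma_t^*\Gamma_t=\sum_i\Pi^i_t,\qquad K_t=\mathbb E_0S_t .$$

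Choose a polar decomposition $\Gamma_t=U_tS_t^{1/2}$ with an isometry $U_t:V\to V^m$. Since $\Gamma_t$ takes finitely many values, $U_t$ can be taken to be a fixed function of $\Gamma_t$. By (8) and (9),

$$\langle v,K_tv\rangle\sim n\rho(t)\|v\|_2^2,\qquad\int_{\mathbb R}\langle v,K_tv\rangle dt=m\int\frac{v^2}{h_0}d\nu. \tag{17}$$

The random starting times were introduced to obtain this two-sided bound at every $t$.

Set

$$d\mathbb P_h=\prod_{i=1}^m\big(1+\langle u,\zeta^i_\infty\rangle\big)\,d\mathbb P_0 .$$

The terminal vertices are sufficient, and under $\mathbb P_h$ their labels are i.i.d. with density $h$. So $(\mathbb P_h)$ is equivalent to $\mathcal P_m$. By Girsanov's theorem, $B=(B^1,\dots,B^m)$ has drift

$$b_t=\Big(\frac{\Pi^i_tu}{1+\langle u,\zeta^i_t\rangle}\Big)_{i\le m}$$

under $\mathbb P_h$. The denominators are convex combinations of values of $h/h_0$, so they are $\sim1$.

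Next, let $\mathbb Q_*$ be the law under which $B$ has drift $\Gamma_t(h_1-h_0)$. It is well defined, since its density is the stochastic exponential of the bounded martingale $\sum_i\langle h_1-h_0,\zeta^i_t\rangle$. Let $B^*$ be $B$ with this drift removed.

By Lévy's characterization, $\int U_t^*dB^*_t$ is a Brownian motion in $V$ under $\mathbb Q_*$. Hence

$$G=\int_{\mathbb R}K_t^{1/2}U_t^*\,dB^*_t$$

is centered Gaussian with covariance $\int K_tdt$. Neither $\mathbb Q_*$ nor $G$ depends on $h$. Set

$$d\mathbb Q_h=\exp\Big(\langle w,G\rangle-\frac m2\int\frac{w^2}{h_0}d\nu\Big)d\mathbb Q_* .$$

By (17), this is the likelihood process of the white noise model with drift $w/\sqrt{h_0}$ and noise level $m^{-1/2}$. Adding a known function changes this drift to

$$\frac{h+h_0}{\sqrt{h_0}}=2\sqrt h+\frac{(\sqrt h-\sqrt{h_0})^2}{\sqrt{h_0}} .$$

The last term contributes at most $C\sqrt n\|u\|_4^2$ in total variation. This justifies (16).

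Under $\mathbb Q_h$, the drift of $B$ is $\Gamma_t(h_1-h_0)+U_tK_t^{1/2}w$. Subtracting it from $b_t$ leaves

$$(b_t-\Gamma_tu)+U_t(S_t^{1/2}-K_t^{1/2})w .$$

Put $K^h_t=\mathbb E_hS_t$, where $\mathbb E_h$ is expectation under $\mathbb P_h$. Girsanov's formula for the Kullback–Leibler divergence and Pinsker's inequality yield

$$\|\mathbb P_h-\mathbb Q_h\|_{TV}\lesssim I_1^{1/2}+I_2^{1/2}+I_3^{1/2}, \tag{18}$$

where

$$I_1=\mathbb E_h\int|b_t-\Gamma_tu|^2dt,\qquad I_2=\mathbb E_h\int\big|(S_t^{1/2}-(K^h_t)^{1/2})w\big|^2dt,$$

$$I_3=\int\big|((K^h_t)^{1/2}-K_t^{1/2})w\big|^2dt .$$

Under $\mathbb P_h$ the pairs $(T_i,B^i)$ remain independent, each with density $\sim1$ relative to its reference law. In particular,

$$K^h_t\sim K_t\ \text{ as quadratic forms},\qquad K^h_t-K_t=m\,\mathbb E_0\big[\langle u,\zeta^1_t\rangle\Pi^1_t\big]. \tag{19}$$

*Step 4. Estimates of $I_1$ and $I_2$.* Integrating (10) over $t$ gives

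$$I_1\lesssim n\,\mathbb E_0\int\langle u,\zeta^1_t\rangle^2|\Pi^1_tu|^2dt\lesssim n\|u\|_4^4 .$$

Thus $EI_1^{1/2}\lesssim\epsilon_n^{a/2}$ by (15).

For $I_2$, we first show that

$$EJ(K_t/x,w)^2\lesssim(\rho(t)/x)^{\tau/2}. \tag{20}$$

This is trivial for $x\le\rho(t)$, because $|w|\lesssim1$. Otherwise, condition on $D_1$ and put $R=(K_t(K_t+x)^{-1})^{1/2}$. Then $R$ is a contraction and $J(K_t/x,w)=|Rw|$. By (17),

$$|Rv|^2\lesssim\frac{n\rho(t)}x\|v\|_2^2 .$$

Lemma 2(i) therefore gives $E[\langle e,Rw\rangle^2\mid D_1]\lesssim\rho(t)/x$ for every unit vector $e\in V$.

Project the subspace of Lemma 1(iii) orthogonally onto $V$, and apply $R$. The resulting space has dimension at most $k$ and lies within $Ck^{-\tau/2}$ of $Rw$. Summing over an orthonormal basis of it, we obtain

$$E|Rw|^2\lesssim k\rho(t)/x+k^{-\tau}.$$

The choice $k=\lceil(x/\rho(t))^{1/2}\rceil$ proves (20).

By (15), the left side of (20) is also $\lesssim\epsilon_n^{2\tau}$. Taking the geometric mean and using (19) gives

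$$EJ(K^h_t/x,w)^2\lesssim\epsilon_n^\tau(\rho(t)/x)^{\tau/4}.$$

Apply Lemma 4(i) under $\mathbb P_h$, and then Minkowski's inequality. This shows that

$$EI_2\lesssim\epsilon_n^\tau\int_{\mathbb R}\rho(t)^{\tau/4}dt\,\Big(\int_0^\infty\min\{x^{-1/2},x^{-1}\}x^{-\tau/8}dx\Big)^2\lesssim\epsilon_n^\tau .$$

*Step 5. Estimate of $I_3$.* By (19), the Cauchy–Schwarz inequality and (10), all $v,v'\in V$ satisfy

$$|\langle v',(K^h_t-K_t)v\rangle|\lesssim\langle v',K^h_tv'\rangle^{1/2}(n\rho(t))^{1/2}\|u\|_4\|v\|_4 .$$

So Lemma 4(ii), with $K=K_t$ and $K'=K^h_t$, applies with $\Lambda(v)\lesssim(n\rho(t))^{1/2}\|u\|_4\|v\|_4$. Write $w_{t,x}$ for the vectors in that lemma. We obtain

$$I_3\lesssim\sqrt n\|u\|_4^2\int_{\mathbb R}\rho(t)^{1/2}\Theta_t^2\,dt,\qquad\Theta_t=(n\rho(t))^{1/4}\Big(\|w\|_4+\int_0^\infty\|w_{t,x}\|_4\frac{dx}x\Big). \tag{21}$$

We claim that $E\Theta_t^2\lesssim1$. The term $\|w\|_4$ is covered by (15).

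For $x\le1$, we have $\|w_{t,x}\|_\infty\le|w|\lesssim1$. Moreover, (17) gives

$$n\rho(t)\|w_{t,x}\|_2^2\lesssim\langle w_{t,x},K_tw_{t,x}\rangle\le x|w|^2.$$

Hence $(n\rho(t))^{1/4}\|w_{t,x}\|_4\lesssim x^{1/4}$.

For $x>1$, the operator $K_t(K_t+x)^{-1}$ is a contraction both for $|\cdot|$ and for the norm $\langle v,K_tv\rangle^{1/2}$. By (17), it is uniformly bounded for $\|\cdot\|_2$ as well. Lemma 2(ii), applied conditionally on $D_1$, gives $nE\|w_{t,x}\|_{p_2}^{p_2}\lesssim1$. Also $\|w_{t,x}\|_\infty\le J(K_t/x,w)$. By (20),

$$\sqrt n\,E\|w_{t,x}\|_4^2\le\big(E\|w_{t,x}\|_\infty^a\big)^{1/2}\big(nE\|w_{t,x}\|_{p_2}^{p_2}\big)^{1/2}\lesssim x^{-a\tau/8}.$$

The functions $x^{1/4}$ on $(0,1]$ and $x^{-a\tau/16}$ on $(1,\infty)$ are integrable against $dx/x$. Minkowski's inequality proves the claim.

It follows from (21), (15) and the Cauchy–Schwarz inequality that $EI_3^{1/2}\lesssim\epsilon_n^{a/4}$. Combining the three estimates with (16) and (18) proves (14) with $c=\min\{\tau/2,a/4\}$. □

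**Proof of Theorem 3.** (i) Let $\nu$ be uniform on $\{1,\dots,N\}$, where $N\to\infty$. Put

$$t=(\ln N)^{-1/2},\qquad n=\lceil2N\ln^2N\rceil,\qquad h_k=\frac{1+t1_{\{k\}}}{1+t/N}\quad(1\le k\le N).$$

These densities lie in the ellipsoid $\{\sqrt2(y_0+ty):y_0^2+\|y\|_{\ell^2}^2\le1\}$. By the dual Sudakov inequality, its entropy is $\lesssim\delta^{-2}(1+t^2\ln N)\lesssim\delta^{-2}$. Also $h_k\ge1/2$ and $\omega_n\le t\to0$.

Consider identifying $k$ under the uniform prior. In both experiments the Bayes rule selects a largest coordinate. Write $m=n/N$ and $x=\sqrt{2\ln N}$, and let $\Phi$ be the standard normal distribution function.

In the Gaussian model, the standardized $k$th coordinate has excess mean

$$2\sqrt m(\sqrt{1+t}-1)+o(1)=x-\sqrt2/4+o(1).$$

The maximum of the other coordinates is $x+o_P(1)$. So the success probability tends to $\Phi(-\sqrt2/4)$.

In the sample model, subtract $m$ from the counts and divide by $\sqrt m$. The $k$th count, minus $x$, is then asymptotically standard normal. Fix $b\in\mathbb R$ and let $y=x+b$. By Stirling's formula, the logarithm of the probability that a given other count exceeds $y$ is

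$$-\frac{y^2}2+\frac{y^3}{6\sqrt m}+O\Big(\frac{y^4}m+\ln m\Big)=-\ln N+\Big(\frac{\sqrt2}6-b\Big)x+o(x).$$

These exceedance events are negatively correlated. The first and second moment methods thus show that the maximum of the other counts is $x+\sqrt2/6+o_P(1)$. The success probability tends to $\Phi(-\sqrt2/6)$, which differs from the Gaussian limit.

(ii) The covering bound holds because all but $O(\delta^{-4})$ of the densities are within $\delta$ of the constant $1$.

Let $N=\lceil n^2/\ln n\rceil$ and give $k$ the uniform prior on $\{N+1,\dots,2N\}$. Put $t_k=\frac12k^{-1/4}$ and $t=t_{2N}$, so that $nt_k^2\sim\sqrt{\ln n}$. Consider the sets

$$F_x=\Big\{k\in(N,2N]:\ \sum_{i=1}^n\cos(2\pi kx_i)>nt/4\Big\},\qquad x\in(N^{-2}\mathbb Z\cap[0,1])^n .$$

The decisions are the empty set and those $F_x$ with at most $\eta N$ elements, where $\eta=(\ln n)^{-1/4}$. A decision succeeds if it contains $k$. The logarithm of the number of decisions is $O(n\ln n)$.

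In the sample model, round the observations to the grid and use $F_x$ if it is allowed. Rounding changes each sum by $o(1)$. Before rounding, each sum has variance at most $n$. Its mean is $nt_k/2$ at the true frequency and zero at the others. By Chebyshev's inequality, $k\in F_x$ with probability tending to one, and

$$E\operatorname{card}(F_x)\lesssim N/\sqrt{\ln n}=o(\eta N).$$

So the success probability tends to one.

In the Gaussian model, replace the drift by $2+t_k\cos(2\pi kx)$, at a cost $O(\sqrt n\,t^2)=o(1)$. Under the drift $2$, the likelihood ratios $\Lambda_k$ are independent, with $E\Lambda_k=1$ and $E\Lambda_k^2=n^{o(1)}$. Truncate them at $n^{1/4}$ and apply Hoeffding's maximal inequality. The success probability of any rule is then at most

$$\frac1NE\max_F\sum_{k\in F}\Lambda_k\le\eta+Cn^{1/4}\Big(\frac{n\ln n}N\Big)^{1/2}+n^{-1/4+o(1)}\longrightarrow0 .$$

Hence $\Delta(\mathcal P_n,\mathcal G_n)\to1$. □

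## 4. Conclusions

For densities bounded away from zero on a cube, with Besov smoothness $s>\max\{d/r,d/2\}$, the convolution structure density model is asymptotically equivalent to white noise for every known noise law. Within the range $s>d/r$ of [10], the threshold $d/2$ is exact for every $\alpha<1$. For $\alpha>0$ and noise as in Theorem 1(ii), the lower bound on the density can be dropped.

These equivalences rest on Theorem 2. Its hypothesis survives every Markov kernel, and so it turns Nussbaum's theorem into a result about indirect observations in general.

The exponent $\theta$ in (4) has not been optimized, and the randomizations are obtained by duality rather than constructed. For $\alpha=1$, smoothing by the noise may allow equivalence below $s=d/2$. The exact threshold for a given noise law in that case remains open.
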